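# Exact Data Augmentation for Order Statistics of Unimodal Counts at Expected Cost Independent of the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An underdispersed count can be modeled as an order statistic of $D$ latent i.i.d. draws from a discrete parent. Lederman and Schein (2025) fit such models with an exact sampler for the latent draws, which conditions on one order statistic and takes $O(D)$ operations. Their parameter updates use only the total of the draws. We show that for every unimodal parent with known mode, this total can be simulated exactly at an expected cost bounded by an absolute constant. We work in exact real arithmetic, with unit cost for standard special functions and for the parent's distribution function, quantile function and first two truncated moments. All Poisson and negative binomial parents are covered. More generally, given $k$ order statistics, each observed exactly or up to an interval, and a parent with $q$ known monotone pieces, the expected cost is $O(k^2\log^3(2k)+\min(q,D))$. The second term is necessary in the worst case. The first term alone suffices, for any parent, to draw counts that reduce the latent sample to independent truncated draws.

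## 1 Introduction

Data augmentation (Tanner and Wong, 1987) makes a difficult likelihood tractable by simulating the data that would have made it easy. The price is that the missing data must be generated at every iteration, even when the parameter update reads only a summary of them.

The discrete order statistic models of Lederman and Schein (2025) are a case in point. An observed count $Y$ is taken to be the $r$th smallest of $Z_1,\dots,Z_D$, drawn i.i.d. from a parent such as the Poisson, and large orders $D$ express strong underdispersion. Ties make the law of the latent draws given $Y$ awkward. The main theorem of that paper (Theorem 5.1) simulates it exactly by labeling each draw as below, equal to or above $Y$, and then filling in values from truncations of the parent. This takes $O(D)$ operations. Their Theorem 5.2 can end the labeling early, but the values must still be filled in. Each of their Gibbs samplers then keeps only the total $S=Z_1+\dots+Z_D$.

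Our main result, Theorem 4.2, simulates $S$ without generating its terms. For one observed order statistic and a unimodal parent with known mode, the expected cost is bounded by a constant that does not depend on $D$, $r$, $Y$ or the parent. No tail condition is needed, and $Y$ may be arbitrarily improbable. Like the $O(D)$ bound, ours counts special functions as single operations. We also count the parent's quantiles and first two truncated moments as single operations. For Poisson and negative binomial parents, these moments reduce to distribution functions.

We also remove the restriction to a single order statistic. One may condition on any $k$ of them, such as a five-number summary, and each may be interval-censored. For an arbitrary parent, Theorem 3.1 replaces the labeling step by one of expected cost $O(k^2\log^3(2k))$. If the parent has $q$ known monotone pieces, the total costs a further $O(\min(q,D))$. Proposition 4.1 shows that this last term is optimal, and that constant cost is impossible from the distribution and quantile functions alone.

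## 2 Preliminaries

Let $f$ be a probability mass function (PMF) on $\mathbb Z$, with distribution function $F$ and quantile function $F^{-1}(u)=\min\{z:F(z)\ge u\}$. Write $Z^{(r,D)}$ for the $r$th smallest of $D$ i.i.d. draws $\mathbf Z_{1:D}$ from $f$. For ranks $r_1<\dots<r_k$ and possibly infinite bounds $Y_j^\pm$, we condition on
$$\mathcal E=\{Y_j^-\le Z^{(r_j,D)}\le Y_j^+\ \text{ for } j=1,\dots,k\},\qquad P(\mathcal E)>0.$$
Lederman and Schein treat $k=1$ with $Y_1^-=Y_1^+$.

A *run* is an integer interval on which $f$ is monotone. We say that $f$ *has $q$ runs* if we are given an ordered partition of $\mathbb Z$ into $q$ runs. A unimodal parent with known mode has two.

Cost is measured in exact real arithmetic. One *operation* is an arithmetic step, comparison, rounding or uniform draw, or an evaluation of an elementary function, of $\log\Gamma$, or of a gamma or beta distribution function. A *query* to the parent is also one operation. It returns a value of $F$, a value of $F^{-1}$, or a *truncated moment* $\sum_{z=a}^b z^pf(z)$ with $p\in\{1,2\}$ and $a,b$ finite.

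A log-concave density or PMF with known mode and computable values can be sampled at uniformly bounded expected cost (Devroye, 1984, 1987). This covers binomial variables, and interval truncations of beta and gamma variables with shapes at least one. Multinomial vectors are drawn as successive binomials, and truncations of $f$ by inversion. Throughout, $c$, $C$ and all implied constants are positive and absolute.

## 3 Cell Counts for Arbitrary Parents

A *compressed draw* is a random partition of $\mathbb Z$ into intervals $J$, called cells, with counts $N_J$ summing to $D$, that has the following property. If we draw $N_J$ independent values from $f$ truncated to each $J$ and shuffle all the values uniformly, the result has law $P(\mathbf Z_{1:D}\mid\mathcal E)$.

We use the classical representation $Z_d=F^{-1}(U_d)$ with $U_d$ uniform (David and Nagaraja, 2003). For a single observed value $Y$, it gives the numbers of draws below and above $Y$ at once:
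$$u\sim\mathrm{Beta}(r,D-r+1)\ \text{ truncated to }(F(Y-1),F(Y)],$$
$$N_{<Y}\sim\mathrm{Bin}\Big(r-1,\frac{F(Y-1)}{u}\Big),\qquad N_{>Y}\sim\mathrm{Bin}\Big(D-r,\frac{1-F(Y)}{1-u}\Big),$$
independently given $u$. With several ranks, the uniform order statistics are dependent and must all meet their constraints, which may be exponentially unlikely in $D$.

**Proposition 3.1 (Uniform order statistics in a box).** *Let $0\le a_j<b_j\le1$, and suppose the event $\{a_j\le U^{(r_j,D)}\le b_j\text{ for all }j\le k\}$ has positive probability. Conditional on this event, $(U^{(r_j,D)})_{j\le k}$ can be simulated exactly at expected cost $O(k^2\log^3(2k))$.*

The proof views the order statistics as a random walk and centers it on the shortest path through the constraints. After an exponential tilt, the steps have mean zero and every constraint factor peaks at the origin. We show that a forward recursion then amplifies errors by at most a polynomial in $k$, whatever the value of $D$. An approximate recursion therefore yields an efficient rejection sampler.

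**Theorem 3.1 (Exact compressed simulation).** *For every parent $f$ and every $\mathcal E$ of positive probability, a compressed draw with at most $2k+1$ cells can be generated at expected cost $O(k^2\log^3(2k))$, with queries to $F$ and $F^{-1}$ only.*

Both results are proved in Appendix A.

## 4 Totals for Unimodal and Piecewise Monotone Parents

It remains to add up the draws in each cell without generating them. Their sum need not be close to normal, since a few large terms may dominate it. We first treat bounded summands that are accompanied by some uniform noise.

**Lemma 4.1 (Smoothed sums).** *Let $w\ge2$, $N\ge9$ and $n\ge0$. Let $\xi_1,\dots,\xi_N$ be uniform on $\{0,\dots,w-1\}$, and let $X_1,\dots,X_n$ have a common nonincreasing PMF on that set, all independently. Suppose the interval probabilities and truncated moments of $X_1$ cost $O(1)$. Then $\sum_i\xi_i+\sum_iX_i$ can be simulated exactly at expected cost $O(1)$.*

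The uniform terms make the characteristic function decay quickly enough that a rejection test can usually be decided from a crude Fourier approximation.

The key observation is that a monotone sample already contains such noise, at the scale of its largest values. View the draws as points under the graph of the PMF, and remove horizontal bands from the bottom. At least half of each band consists of rectangles of a common width, and a point in a rectangle has a uniform horizontal offset. Every point above the band has a value smaller than that width. A bounded expected amount of work uncovers nine such offsets, and Lemma 4.1 handles the rest.

**Theorem 4.1 (Sums of monotone variables).** *For every nonincreasing PMF on $\mathbb N_0$ that admits the queries of Section 2, and every $n$, the sum of $n$ i.i.d. draws can be simulated exactly at expected cost $O(1)$, uniformly in $n$ and the PMF.*

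Combining this with Theorem 3.1 gives the main result.

**Theorem 4.2 (Exact simulation of the latent total).** *Suppose $f$ has $q$ runs and admits the queries of Section 2. For every $D$ and every $\mathcal E$ of positive probability, $S=\sum_dZ_d$ can be simulated exactly from $P(S\mid\mathcal E)$ at expected cost*
$$O\big(k^2\log^3(2k)+\min(q,D)\big).$$
*In particular, for a unimodal parent with known mode, the expected cost of a draw from $P(S\mid Z^{(r,D)}=Y)$ is bounded by an absolute constant.*

Neither the shape assumption nor the moment queries can simply be dropped.

**Proposition 4.1 (Lower bounds).** *Consider exact samplers of $P(S\mid Z^{(1,D)}=0)$ that see the parent only through its partition into runs and through queries.*

1. *If $q\ge10$ and $D\ge2$, a sampler valid for all parents with $q$ runs makes $\Omega(\min(q,D))$ expected queries on some such parent.*
2. *If $D\ge6000$, a sampler valid for all nonincreasing parents on $\mathbb N_0$ that queries only $F$ and $F^{-1}$ makes $\Omega(D^{1/6})$ expected queries on some such parent.*

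Appendix B gives the algorithm for Theorem 4.1, and Appendix C gives the proofs.

## 5 Data Augmentation for Poisson and Negative Binomial Models

The Poisson PMF is unimodal with mode $\lfloor\mu\rfloor$. The negative binomial PMF $\mathrm{NB}_{\alpha,p}(z)=\frac{\Gamma(z+\alpha)}{\Gamma(\alpha)z!}p^z(1-p)^\alpha$ is unimodal with mode $\max(0,\lfloor(\alpha-1)p/(1-p)\rfloor)$, including when $\alpha<1$ and it is not log-concave. Moreover,
$$z\,\mathrm{Pois}_\mu(z)=\mu\,\mathrm{Pois}_\mu(z-1),\qquad z\,\mathrm{NB}_{\alpha,p}(z)=\frac{\alpha p}{1-p}\,\mathrm{NB}_{\alpha+1,p}(z-1).$$
Applying these identities once or twice expresses the truncated moments through Poisson and negative binomial distribution functions, and hence through gamma and beta distribution functions. Theorem 4.2 therefore gives the following.

**Corollary 5.1 (Augmentation at linear cost).** *Let each of $I$ independent observations be a Poisson or negative binomial order statistic, with arbitrary parameters, rank and order. If parent quantiles count as single operations, all $I$ latent totals can be drawn from their complete conditional at expected cost $O(I)$.*

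The Gibbs samplers in Appendix E of Lederman and Schein (2025) use the latent draws only through these totals. Corollary 5.1 thus replaces their $O(ID)$ augmentation step and leaves the Markov chain on the parameters unchanged.

## 6 Discussion

The closest work on sums is that of Devroye (1988), who generates sums of continuous uniform variables in constant expected time. Devroye (1986, Chapter XIV) discusses other summands through local limit theorems and characteristic functions. Theorem 4.1 gives one bound for all monotone integer laws and does not need their characteristic functions. Universal generators such as those of Devroye (1987, 2026) evaluate the target's mass or density, which is not available for a sum.

On the conditioning side, Luciano, Robert and Ryder (2023) complete continuous samples from observed quantiles inside a Markov chain, generating the whole sample. Moscovich and Nadler (2017) compute box probabilities for uniform order statistics in $O(D^2\log D)$ operations. Proposition 3.1 concerns sampling, and its advantage lies in the range $k\ll D$.

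Several of our ingredients are borrowed. Deciding a rejection test from successively sharper bounds is the series method (Devroye, 1986). Horizontal slicing underlies Khinchine's representation of unimodal laws and the ziggurat method (Marsaglia and Tsang, 2000). Extracting smooth components is familiar from local limit theory (McDonald, 1979), and Diakonikolas, Kane and Stewart (2016) use truncated discrete Fourier transforms to learn and approximately sample integer sums. Appendix A uses the tangent envelopes of Gilks and Wild (1992), a single-crossing argument from total positivity (Karlin, 1968), and an approximate recursion corrected by rejection, as in Dyer (2003).

The results are operation counts, not bit complexities or timings. Our constants are large, and for single-digit $D$ it is more sensible to draw the counts of Section 3 and add the values directly. Mixing times are unaffected, and we do not claim that the dependence on $k$ is optimal.

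## References

- David, H. A. and Nagaraja, H. N. (2003). *Order Statistics*, 3rd ed. Wiley.
- Devroye, L. (1984). A simple algorithm for generating random variates with a log-concave density. *Computing* 33.
- Devroye, L. (1986). *Non-Uniform Random Variate Generation*. Springer.
- Devroye, L. (1987). A simple generator for discrete log-concave distributions. *Computing* 39.
- Devroye, L. (1988). Generating sums in constant average time. *Proc. Winter Simulation Conference*.
- Devroye, L. (2026). The acceptance-complement method revisited. arXiv:2607.21275.
- Diakonikolas, I., Kane, D. M. and Stewart, A. (2016). Optimal learning via the Fourier transform for sums of independent integer random variables. *Proc. COLT*. arXiv:1505.00662.
- Dyer, M. (2003). Approximate counting by dynamic programming. *Proc. STOC*.
- Gilks, W. R. and Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. *Applied Statistics* 41.
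- Karlin, S. (1968). *Total Positivity*. Stanford University Press.
- Lederman, J. and Schein, A. (2025). Modeling latent underdispersion with discrete order statistics. arXiv:2507.09032.
- Lee, D. T. and Preparata, F. P. (1984). Euclidean shortest paths in the presence of rectilinear barriers. *Networks* 14.
- Luciano, A., Robert, C. P. and Ryder, R. J. (2023). Insufficient Gibbs sampling. arXiv:2307.14973.
- Marsaglia, G. and Tsang, W. W. (2000). The ziggurat method for generating random variables. *J. Stat. Softw.* 5.
- McDonald, D. R. (1979). On local limit theorem for integer-valued random variables. *Theory Probab. Appl.* 24.
- Moscovich, A. and Nadler, B. (2017). Fast calculation of boundary crossing probabilities for Poisson processes. *Statist. Probab. Lett.* 123. arXiv:1503.04363.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
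- Tanner, M. A. and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. *J. Amer. Statist. Assoc.* 82.

## A Proofs for Section 3

### A.1 Centering

Put $K=k+1$, $r_0=0$, $r_K=D+1$, $m_j=r_j-r_{j-1}$, $u_0=0$ and $u_K=1$. The target density in Proposition 3.1 is proportional to $\prod_{j\le K}(u_j-u_{j-1})^{m_j-1}$ on the increasing vectors in the box.

Let $\bar u$ maximize $\sum_jm_j\log(u_j-u_{j-1})$ over these vectors, and set $\lambda_j=m_j/(\bar u_j-\bar u_{j-1})$. The first-order conditions are
$$\lambda_j>\lambda_{j+1}\Rightarrow\bar u_j=b_j,\qquad\lambda_j<\lambda_{j+1}\Rightarrow\bar u_j=a_j.\tag{1}$$
These are also the optimality conditions for minimizing the strictly convex length $\sum_j(m_j^2+(u_j-u_{j-1})^2)^{1/2}$ over the box. So $\bar u$ describes the shortest path from $(0,0)$ to $(D+1,1)$ through the segments $\{r_j\}\times[a_j,b_j]$. This is a shortest path in a simple polygon with $2K$ vertices, which can be found in $O(K\log K)$ operations (Lee and Preparata, 1984).

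Let $g_j$ be the gamma density with shape $m_j$ and rate $\lambda_j$, shifted to have mean zero. Put $\sigma_j=\sqrt{m_j}/\lambda_j$ and
$$h_j(x)=e^{(\lambda_j-\lambda_{j+1})x}\,\mathbf 1\{a_j\le\bar u_j+x\le b_j\}.$$
By (1), the log-concave function $h_j$ has maximum $h_j(0)=1$. The vector $x=u-\bar u$ has density proportional to
$$\pi(x)=\prod_{j=1}^Kg_j(x_j-x_{j-1})\prod_{j=1}^kh_j(x_j),\qquad x_0=x_K=0.$$

Set $v_j(t)=\log(g_j(0)/g_j(\sigma_jt))$. With $z=t/\sqrt{m_j}$, this equals $z+(m_j-1)(z-\log(1+z))$ for $z>-1$, and $+\infty$ otherwise. We have $z-\log(1+z)\le z^2$ for $|z|\le1/2$, and $z-\log(1+z)\ge z^2/(2+2|z|)$ for $z>-1$. Treating $m_j=1$ and $m_j\ge2$ separately gives
$$v_j(t)\le1\ \text{ for }|t|\le\tfrac12,\qquad v_j(t)\ge|t|/4-2\ \text{ for all }t.\tag{2}$$

Let $\mathcal P$ be the polytope on which $|x_j-x_{j-1}|\le\sigma_j/2$ for $j\le K$ and $h_j(x_j)\ge1/e$ for $j\le k$. Define
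$$s_j=\max_{x\in\mathcal P}|x_j|,\qquad R_j=64Ks_j,\qquad W=\prod_{j\le k}[-R_j,R_j].$$
Propagating feasible intervals forward and backward along the chain computes all $s_j$ in $O(k)$ operations. They are positive, because small multiples of any point with $\pi(x)>0$ lie in $\mathcal P$.

### A.2 Auxiliary Lemmas

**Lemma A.1 (Localization).** *A draw from $\pi$ can be obtained from an expected two draws from $\pi$ restricted to $W$, with $O(k)$ further expected operations.*

*Proof.* The function $V=\log(\pi(0)/\pi)$ is convex and $V(0)=0$. If $V(x)\le2K$, then (2) gives
$$\sum_j\frac{|x_j-x_{j-1}|}{4\sigma_j}+\sum_j\log\frac1{h_j(x_j)}\le4K.$$
Hence $x/(32K)\in\mathcal P$, and so $2x\in W$.

Draw $y$ from the restricted law, and independently draw $l\ge0$ with probability $2^{-l-1}$. If $l=0$, output $y$. If $l\ge1$ and $2y\notin W$, output $2^ly$ with probability $2^{lK}\pi(2^ly)/\pi(y)$. If nothing is output, start again.

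The last ratio is a probability: $V(y)>2K$ and $V(2^ly)\ge2^lV(y)$ bound it by $2^{lK}e^{-2K(2^l-1)}\le1$. By a change of variables, one trial outputs a point with subdensity $\pi/(2\int_W\pi)$ on $W$ and on each shell $2^lW\setminus2^{l-1}W$. These sets partition $\mathbb R^k$. The output therefore has the right law, and each trial succeeds with probability at least $1/2$. ∎

From now on we multiply $h_j$ by the indicator of $[-R_j,R_j]$, so that $\pi$ denotes the restricted function. Call a bounded function $\phi\ge0$ *star-shaped* if $\phi(\epsilon x)\ge\epsilon\phi(x)$ for all real $x$ and $0<\epsilon\le1$.

**Lemma A.2 (Star-shaped functions).** *Each $g_j$ is star-shaped. The property is preserved by multiplication by $h_j$, and by convolution with a log-concave density $g$ of mean zero.*

*Proof.* For $g_j$ we need $-tv_j'(t)\le1$ on the support. This rearranges to $\sqrt{m_j}(t^2+1)+2t\ge0$, which holds. The claim about products follows from $h_j(\epsilon x)\ge h_j(x)$.

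Let $\psi=g*\phi$. By reflection it suffices to show that $\psi(x')\ge\kappa x'$ whenever $0<x'<x$ and $0<\kappa<\psi(x)/x$. The function $d(y)=\phi(y)-\kappa y$ is nonnegative to the left of some $y_0$ and nonpositive to its right. Since $g$ has mean zero, $(g*d)(t)=\psi(t)-\kappa t$, which is positive at $t=x$.

By log-concavity, $g(x'-y)g(x-y_0)-g(x-y)g(x'-y_0)$ is also nonnegative for $y<y_0$ and nonpositive for $y>y_0$. Multiplying by $d(y)$ and integrating gives
$$g(x-y_0)\,(g*d)(x')\ge g(x'-y_0)\,(g*d)(x)\ge0.$$
If $g(x-y_0)>0$, we are done. Otherwise the interval $\{y:g(x-y)>0\}$ lies on one side of $y_0$, necessarily the left, since $(g*d)(x)>0$. The corresponding interval for $x'$ lies further left, so again $(g*d)(x')\ge0$. ∎

Let $\pi_j$ be the product of the factors of $\pi$ with index at most $j$. It is a function of $\min(j,k)$ variables, and we write $A_j$ for its integral. For $i\le\min(j,k)$, its marginal in $x_i$ factors as $\alpha_i\beta_{ij}$, where
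$$\alpha_1=h_1g_1,\qquad\alpha_i=h_i\cdot(g_i*\alpha_{i-1}),\qquad\beta_{i-1,j}(x)=\int g_i(y-x)h_i(y)\beta_{ij}(y)\,dy,$$
with $\beta_{jj}=1$ and $\beta_{kK}(x)=g_K(-x)$. All these functions are star-shaped by Lemma A.2. They are log-concave because products and convolutions preserve log-concavity (Prékopa, 1973).

**Lemma A.3 (Stability).** *With $\Theta=CK^{16}$ for a suitable $C\ge1$:*

1. *$A_i\sup_{|x|\le R_i}\beta_{ij}(x)\le\Theta A_j$ whenever $i\le\min(j,k)$ and $j\le K$.*
2. *If $\phi\ge\alpha_i$ is log-concave and $\int\phi\le6A_i$, then $2R_i\sup\phi\le\Theta\int\phi$.*

*Proof.* We first show that $x_i$ is not concentrated near zero under the law $\Pi$ with density $\pi_j/A_j$. By (2), the convex function $V_j=\log(\pi_j(0)/\pi_j)$ is at least $-2K$ everywhere and at most $2K$ on the projection of $\mathcal P$. Choose $z$ in this projection with $|z_i|=s_i$. Let $\eta=1/(10K)$ and $T(x)=(1-\eta)x+\eta z$. Then $V_j(Tx)\le V_j(x)+4K\eta$, so
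$$\Pi(TB)\ge(1-\eta)^Ke^{-4K\eta}\,\Pi(B)\ge\Pi(B)/2$$
for every measurable $B$. The set $B=\{|x_i|<\eta s_i/2\}$ is disjoint from $TB$, so $\Pi(B)\le2/3$.

Write $R=R_i$, $\Lambda=1280K^2$ and $p=\alpha_i\beta_{ij}/A_j$, so that $\eta s_i/2=R/\Lambda$. There is then a point $y$ with $R/\Lambda\le|y|\le R$ and $p(y)\ge1/(6R)$. By reflection assume $y>0$. Since $p$ is a density, some $y'\in[y/4,y/2]$ has $p(y')\le4/y\le4\Lambda/R$.

Let $\gamma$ be either $\alpha_i$ or $\beta_{ij}$. Both satisfy $\gamma(y')\ge\gamma(y)/4$, and therefore
$$p(y)\le16p(y')\le\frac{64\Lambda}{R},\qquad\frac{\gamma(y')}{\gamma(y)}\le\frac{4p(y')}{p(y)}\le96\Lambda.$$
For $|x|\le y/4$ we have $1\le(y-x)/(y-y')\le5/2$, so log-concavity gives $\gamma(x)\le(96\Lambda)^{5/2}\gamma(y)$. The star-shaped property with $\epsilon=1/(4\Lambda)$ extends this to
$$\sup_{|x|\le R}\gamma(x)\le4\Lambda(96\Lambda)^{5/2}\gamma(y).$$
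Since $A_i\le2R\sup\alpha_i$, the left side of part 1 is at most $C\Lambda^7Rp(y)A_j\le C\Lambda^8A_j$.

For part 2, take $j=i$. Then $\phi\ge b:=A_i/(12R)$ at both $y$ and $y/2$. Any $x$ is at distance at least $y/4$ from one of these points. If $\phi(x)\ge b$, then $\phi\ge\sqrt{b\phi(x)}$ on the half of the connecting segment nearest to $x$. Hence $\sqrt{b\phi(x)}\,R/(8\Lambda)\le6A_i$. It follows that $R\sup\phi\le C\Lambda^2A_i\le C\Lambda^2\int\phi$. ∎

**Lemma A.4 (Envelopes).** *Let $\phi=e^\psi$ be log-concave, positive inside a given bounded interval $J$ and zero outside it, with $|J|\sup\phi\le\Theta\int\phi$. From $M=O(\sqrt k\log^{3/2}K)$ evaluations of $\psi$ and its right derivative $\psi'$, and $O(M^2)$ other operations, one can construct $\hat\phi\ge\phi$ with*
$$\int(\hat\phi-e^{1/k}\phi)_+\le\frac1{6k\Theta}\int\phi.$$
*The function $\hat\phi$ vanishes outside $J$. On $J$, its logarithm is the minimum of a constant and at most $M$ tangents to $\psi$.*

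*Proof.* Rescale so that $J=[0,1]$. By concavity, the length of $I_t=\{\psi\ge\sup\psi-t\}$ is at most $\max(1,t)|I_1|$. Integrating against $e^{-t}$ gives $\int\phi\le2|I_1|\sup\phi$, so $|I_1|\ge1/(2\Theta)$. Binary search on the sign of $\psi'$ finds the maximum of $\phi$ over the interior multiples of $1/\lceil8\Theta\rceil$ in $O(\log K)$ evaluations. Multiplying this maximum by $e$ gives $H$ with $\sup\phi\le H\le e\sup\phi$.

Let $\tau=K^{-C'}$ for a large constant $C'$, and let $L=\log(1/\tau)$. Call an interval $[x,x']\subset(0,1)$ *good* if either

- (a) $(x'-x)(\psi'(x)-\psi'(x'))\le1/k$, or
- (b) the tangent at one of its endpoints is at most $\log(\tau H)$ throughout it.

Starting from $[0,1]$, bisect every interval that is not good and is longer than $\tau$. Let $\log\hat\phi$ be the minimum of $\log H$ and the tangents at all bisection points.

We count the dyadic intervals of a given length $h$ that are not good. Let $I=\{\phi>\tau H\}$, a nonempty interval. An interior interval disjoint from $I$ satisfies (b) at its endpoint nearer to $I$. So all but $O(1)$ of the intervals being counted lie inside $I$, where $\psi$ varies by at most $L$.

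At distance at least $\rho$ from the ends of $I$ we have $|\psi'|\le L/\rho$. The differences in (a) telescope, so at most $2kLh/\rho$ intervals there violate (a). Only $O(1+\rho/h)$ intervals are closer to the ends. Taking $\rho=h\sqrt{kL}$ bounds the count by $O(\sqrt{kL})$. There are $O(L)$ lengths, which gives the bound on $M$.

On a final interval of type (a) we have $\hat\phi\le e^{1/k}\phi$, and on one of type (b) we have $\hat\phi\le\tau H$. The other final intervals have total length $O(\tau\sqrt{kL})$, and $\hat\phi\le H$ on them. The integral in the statement is thus $O(\tau\sqrt{kL}\,\Theta\int\phi)$, which is small enough when $C'$ is large. ∎

### A.3 Proof of Proposition 3.1

*Forward pass.* Set $\tilde\alpha_1=\alpha_1$. Successively let $\hat\alpha_j$ be the envelope of $\tilde\alpha_j$ from Lemma A.4, and for $j<k$ put $\tilde\alpha_{j+1}=h_{j+1}\cdot(g_{j+1}*\hat\alpha_j)$. Each $\tilde\alpha_j$ is log-concave and at least $\alpha_j$. Up to endpoints, its support $J_j$ is the part of the support of $h_j$ above $\inf J_{j-1}-m_j/\lambda_j$, where $J_0=\{0\}$.

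Write $\tilde A_j=\int\tilde\alpha_j$ for $j\le k$, and $\tilde A_K=(g_K*\hat\alpha_k)(0)$. We show by induction that $\tilde A_j\le6A_j$. Suppose this holds at all indices $i<j$. By Lemma A.3(2), Lemma A.4 applies at those indices. So $e_i=(\hat\alpha_i-e^{1/k}\tilde\alpha_i)_+$ is supported in $[-R_i,R_i]$ and has integral at most $A_i/(k\Theta)$. Unrolling $\hat\alpha_i\le e^{1/k}\tilde\alpha_i+e_i$ and using Lemma A.3(1) gives
$$\tilde A_j\le e\Big(A_j+\sum_{i<j}\int e_i\beta_{ij}\Big)\le2eA_j<6A_j.$$

*Backward pass.* Starting from $x_K=0$, draw $x_j$ for $j=k,\dots,1$ with density proportional to $\hat\alpha_j(x)g_{j+1}(x_{j+1}-x)$. Accept the vector with probability $\prod_j\tilde\alpha_j(x_j)/\hat\alpha_j(x_j)$. The accepted subdensity is
$$\prod_{j=1}^k\frac{\tilde\alpha_j(x_j)\,g_{j+1}(x_{j+1}-x_j)}{(g_{j+1}*\hat\alpha_j)(x_{j+1})}=\frac{\pi(x)}{\tilde A_K}.$$
An accepted vector is therefore exact, and acceptance has probability $A_K/\tilde A_K\ge1/6$.

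*Cost.* The function $e^{\lambda_jx}g_j(x)$ is nondecreasing, and hence so is $e^{\lambda_jx}(g_j*\hat\alpha_{j-1})(x)$. Including the factor $h_j$, every slope $\kappa$ of $\log\tilde\alpha_j$, and thus of $\log\hat\alpha_j$, is at least $-\lambda_{j+1}$. A piece $e^{\kappa y}$ on $[y_1,y_2]$ contributes
$$e^{\kappa x}\int_{x-y_2}^{x-y_1}e^{-\kappa z}g_{j+1}(z)\,dz$$
to the next convolution. The integrand is a shifted gamma kernel of rate $\kappa+\lambda_{j+1}\ge0$, which is a power function when the rate is zero. This expression and its right derivative therefore cost $O(1)$, and the corresponding truncated law can be sampled at expected cost $O(1)$.

So an evaluation of $\tilde\alpha_{j+1}$ costs $O(M)$, the forward pass costs $O(kM^2)=O(k^2\log^3K)$, and a backward pass has expected cost $O(kM)$. Lemma A.1 removes the restriction to $W$, and adding $\bar u$ completes the draw. ∎

### A.4 Proof of Theorem 3.1

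With $Z_d=F^{-1}(U_d)$, the event $\mathcal E$ is, up to a null set, the box event with $a_j=F(Y_j^--1)$ and $b_j=F(Y_j^+)$. Draw $u_1,\dots,u_k$ by Proposition 3.1. Take as cells the distinct singletons $\{F^{-1}(u_j)\}$ and the maximal integer intervals in their complement.

Given $u$, the other uniforms form independent uniform samples of sizes $m_j-1$ in the gaps $(u_{j-1},u_j)$. Each gap meets the preimages under $F^{-1}$ of at most three cells. One trinomial draw per gap, together with the $k$ known values, therefore gives all the counts in $O(k)$ expected operations.

The preimage of each complementary cell lies in a single gap. Given the counts, the points in it are i.i.d. uniform on that preimage, so their images are i.i.d. from the truncated parent. Finally, $\mathcal E$ is invariant under permutations, so the values occur in uniformly random order. ∎

## B Full Sampling Algorithm for Sums

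Let $X$ have a nonincreasing PMF $f$ on $\mathbb N_0$, and let $n\ge2$. A draw of $X$ is the first coordinate of a uniform point in $G=\{(x,y):x\in\mathbb N_0,\ 0<y\le f(x)\}$. Area is measured by counting in $x$ and by length in $y$.

For $j\ge0$ with $2^j<n$, let $\ell_j$ be any quantile satisfying
$$P(X>\ell_j)\le2^j/n\le P(X\ge\ell_j).\tag{3}$$
For $2^j\ge n$, let $\ell_j=0$. Put $w_j=\ell_j+1$, $y_j=f(\ell_j)$ and $y_{-1}=0$. The heights $y_j$ are nondecreasing, and each is computed only when needed.

*Band $j$* is the part of $G$ with $y_{j-1}<y\le y_j$. Cut $\mathbb N_0$ into consecutive blocks of length $w_j$. A point $(x,y)$ of band $j$ is *flat* if $y\le f(x^+)$, where $x^+$ is the last element of the block containing $x$.

The part of $G$ above height $y_{j-1}$ splits into three regions:

- the *rectangle* $\{0,\dots,\ell_j\}\times(y_{j-1},y_j]$, whose points are all flat;
- the *tail* $E_j$, which is the rest of band $j$;
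- the *cap* above height $y_j$, of area $F(\ell_j)-w_jy_j$.

The area of $E_j$ follows by subtraction from that of the previous cap, or from 1 when $j=0$.

**Algorithm B.1.** Start with $n$ unplaced points and $S=0$. For $j=0,1,\dots$:

1. Allocate the unplaced points among the three regions by a trinomial draw, with probabilities proportional to area.
2. Generate each point in $E_j$ by rejection from the uniform law on $G\cap\{x>\ell_j\}$. If the point is flat, add the first element of its block to $S$. Otherwise add its value $x$.
3. If $w_j=1$, return $S$. Otherwise let $N$ be the number of flat points in band $j$, including those in the rectangle.
4. If $N\ge9$, use Lemma 4.1 to draw the sum of $N$ uniforms on $\{0,\dots,\ell_j\}$ and the values of the cap points, whose PMF is proportional to $f(x)-y_j$ on that set. Add this sum to $S$ and return $S$.
5. If $N\le8$, draw the $N$ uniforms individually and add them to $S$. The cap points remain unplaced.

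## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

Let $T$ be the sum, with PMF $p$ and mean $m$. Write $X=X_1$ and $s^2=Nw^2+n\,\mathbb EX^2$. Both $m$ and $s$ cost $O(1)$.

*Step 1: characteristic functions.* Let $\psi_v$ be the characteristic function of the uniform law on $\{0,\dots,v-1\}$. For $v\ge2$ and $|t|\le\pi$,
$$|\psi_v(t)|\le\frac{\pi}{v|t|},\qquad|\psi_v(t)|\le1-c\min(v^2t^2,1).\tag{4}$$
The first bound comes from summing a geometric series, and it implies the second when $v|t|\ge2\pi$. For $v|t|<2\pi$, note that two independent copies differ in absolute value by $d$ with probability at least $1/v$ whenever $1\le d\le v/2$. Thus
$$1-|\psi_v(t)|^2\ge\frac1v\sum_{1\le d\le v/2}(1-\cos td)\ge\frac{2t^2}{\pi^2v}\sum_{1\le d\le v/2}d^2\ge cv^2t^2.$$

The law of $X$ is a mixture of these uniform laws with $v\le w$, and the component $v=1$ contributes nothing to $\mathbb EX^2$. With $\omega(t)=\min(t^2,w^{-2})$, its characteristic function $\varphi$ therefore satisfies
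$$|\varphi(t)|\le\rho(t):=\exp(-c\,\omega(t)\,\mathbb EX^2).$$
Likewise $|\psi_w(t)|\le\exp(-c\,\omega(t)w^2)$. For every integer $1\le d\le\min(N,9)$, we obtain
$$|\psi_w(t)|^N\rho(t)^n\le C(1+s|t|)^{-d}.\tag{5}$$
Indeed, for $|t|\le1/w$ the left side is at most $e^{-cs^2t^2}$. For larger $|t|$, use the first bound in (4) on $d$ factors and the exponential bounds on the others. This gives $C(w|t|)^{-d}e^{-cs^2/w^2}\le C(s|t|)^{-d}$. This step does not require $N\ge9$.

*Step 2: an envelope.* Split $T=T_1+T_2$, dividing each kind of summand as evenly as possible. Each half has at least four uniform terms, and its own value of $s^2$ is at least $s^2/2-w^2\ge s^2/4$. Fourier inversion and (5) with $d=2$ bound the PMF of each half by $C/s$.

Every centered summand is bounded by $w\le s$, and the variances add to at most $s^2$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ then gives $\mathbb E\exp(|T_a-\mathbb ET_a|/s)\le2e$ for $a=1,2$. If $T=x$, one half deviates from its mean by at least $|x-m|/2$. Conditioning on that half yields
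$$p(x)\le\bar p(x):=C_0s^{-1}e^{-|x-m|/(2s)}\tag{6}$$
for an absolute constant $C_0$. Since $s\ge6$, we have $1\le\sum_x\bar p(x)\le C$. The normalized envelope consists of two geometric tails and can be sampled in $O(1)$ operations.

*Step 3: approximating $p$.* For each integer $M\ge2$ and each $x$, we compute $p_M(x)$ at cost $O(M^{5/4}\log M)$ such that
$$|p_M(x)-p(x)|\le\delta_M:=C_1/(sM^2)\tag{7}$$
for an absolute constant $C_1$.

Let $Q=\lceil16s\log M\rceil$. If $|x-m|>Q/2$, take $p_M(x)=0$, which suffices by (6). Otherwise use the identity
$$\sum_{l\in\mathbb Z}p(x+lQ)=\frac1Q\sum_te^{-itx}\psi_w(t)^N\varphi(t)^n,$$
where $t$ ranges over the multiples of $2\pi/Q$ in $(-\pi,\pi]$. By (6), the terms with $l\ne0$ total $O(M^{-4}/s)$. By (5) with $d=9$, the frequencies $|t|>M^{1/4}/s$ contribute $O(M^{-2}/s)$. Discard them, leaving $O(M^{1/4}\log M)$ frequencies.

Let $\gamma(z)$ be the largest point of the grid $\{w(j/M)^2:0\le j\le M\}$ that does not exceed $z$. Define
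$$\tilde\varphi(t)=\mathbb E\Big[e^{it\gamma(X)}\Big(1+it(X-\gamma(X))-\tfrac12t^2(X-\gamma(X))^2\Big)\Big].$$
This costs $O(M)$, using the probabilities and truncated moments of the grid cells.

In the first cell, $(z-\gamma(z))^3\le wz^2/M^2$. In cell $j\ge1$ we have $z-\gamma(z)\le3wj/M^2$, so $(z-\gamma(z))^2\le9wz/M^2$. In all cases, then, $(z-\gamma(z))^3\le9wz^2/M^2$. At the retained frequencies, Taylor's theorem shows that $\Delta=|\tilde\varphi(t)-\varphi(t)|$ satisfies
$$n\Delta\le\tfrac32(s|t|)^3M^{-2}\le\tfrac32.$$
Since $\rho\ge e^{-c}$,
$$|\tilde\varphi^n-\varphi^n|\le n\Delta(\rho+\Delta)^{n-1}\le Cn\Delta\rho^n.$$

Let $p_M(x)$ be the real part of the retained sum with $\tilde\varphi$ in place of $\varphi$. Powers are taken in polar form at cost $O(1)$. By (5), the substitution adds an error of at most
$$\frac C{QM^2}\sum_t(1+s|t|)^{-6}\le\frac C{sM^2}.$$
This proves (7).

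*Step 4: rejection.* Propose $x$ from the envelope, draw $U$ uniformly on $(0,1)$, and accept if $U\bar p(x)\le p(x)$. Decide this test by computing $p_M(x)$ for $M=2,4,8,\dots$ until $|U\bar p(x)-p_M(x)|>\delta_M$. By (7), the comparison with $p_M(x)$ is then correct.

If the test is undecided at level $M$, then $|U\bar p(x)-p(x)|\le2\delta_M$. This has probability at most
$$\sum_x\min(\bar p(x),4\delta_M)\le CM^{-2}\log M.$$
The expected cost of a trial is therefore at most $C+C\sum_{M=2,4,\dots}M^{-3/4}\log^2M=O(1)$. The expected number of trials is $\sum_x\bar p(x)\le C$, and Wald's identity completes the proof. ∎

### C.2 Proof of Theorem 4.1

The case $n\le1$ is immediate. For $n\ge2$, regard Algorithm B.1 as revealing information about $n$ independent uniform points in $G$.

*Correctness.* The flat points of a given band and block form a rectangle spanning that block. Condition on the regions of the points, the values of the non-flat points generated so far, and the blocks of the flat points. The offsets of the current flat points within their blocks are then independent and uniform, and the cap points are independent and uniform in the cap.

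The offsets seen in step 2 are never used, so they may be redrawn in step 4 or 5. The cap PMF is nonincreasing. Its interval probabilities and truncated moments cost $O(1)$, because $\sum_{x=a}^bx^p$ has a closed form. Lemma 4.1 thus supplies exactly the conditional law of the rest of the sum. If $w_j=1$, the offsets vanish and the cap is empty, so step 3 is also correct. The algorithm stops at the latest when $2^j\ge n$.

*Cost.* Each horizontal section of band $j$ is a finite initial segment of $\mathbb N_0$ with at least $w_j$ elements. Complete blocks cover at least half of it, so at least half of each band is flat.

Suppose stage $j\ge1$ can be reached, so that $2^{j-1}<n$. Bands $0,\dots,j-1$ contain all of $G\cap\{x\ge\ell_{j-1}\}$. By (3), their flat part has area $a\ge2^{j-2}/n$. Reaching stage $j$ requires that at most $8j$ points fall in this flat part. Among any fixed $n-1$ of the points, the number $B$ that do so satisfies
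$$P(B\le8j)\le2^{8j}\,\mathbb E2^{-B}=2^{8j}(1-a/2)^{n-1}\le\varepsilon_j:=2^{8j}\exp(-2^{j-4}).$$
Put $\varepsilon_0=1$.

Stage $j$ is thus reached with probability at most $\varepsilon_j$. By independence, the probability that it is reached and that a given point lies in $E_j$ is at most $\varepsilon_j|E_j|$. When $|E_j|>0$, such a point needs $P(X>\ell_j)/|E_j|$ proposals on average. The expected number of proposals at stage $j$ is therefore at most
$$n\varepsilon_jP(X>\ell_j)\le2^j\varepsilon_j.$$
All other work in a stage has expected cost $O(1)$. The total is $O(\sum_j2^j\varepsilon_j)=O(1)$. ∎

### C.3 Proof of Theorem 4.2

Generate a compressed draw by Theorem 3.1. If $q>D$, draw the $D$ values by inversion and add them.

Otherwise intersect the cells with the runs, obtaining at most $2k+q$ intervals. Split each cell's count multinomially among its intervals, at total expected cost $O(k+q)$.

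On an interval of positive mass where $f$ is nonincreasing, summability forces the left endpoint to be finite. The same holds for the right endpoint where $f$ is nondecreasing. A shift or reflection therefore turns each truncated parent into a nonincreasing PMF on $\mathbb N_0$. Its distribution function, its truncated moments and quantiles satisfying (3) are obtained from $O(1)$ queries to $f$. Apply Theorem 4.1 independently on each occupied interval, undo the shifts and reflections, and add the results. ∎

### C.4 Proof of Proposition 4.1

We construct parents $f_0,f_1,\dots,f_b$ with a common partition into runs and two properties. First, the conditional laws of $S$ under $f_0$ and under each $f_i$, $i\ge1$, differ by at least $1/7$ in total variation. Second, any one query distinguishes $f_0$ from at most two of the $f_i$.

Run the sampler on $f_0$ and $f_i$ with the same random numbers. The two executions agree until a query distinguishes the parents. So on $f_0$, such a query is made with probability at least $1/7$. Summing over $i$, the expected number of queries on $f_0$ is at least $b/14$.

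*Part 1.* Let $b=\min(D-1,\lfloor(q-6)/4\rfloor)$. The parent $f_0$ puts mass $1/2$ at zero. On each block $\{4i,\dots,4i+3\}$, $1\le i\le b$, it puts mass $1/(2b)$ in the proportions $(1,0,3,0)/4$. The parent $f_i$ uses $(0,3,0,1)/4$ on block $i$ instead. The singletons $0,\dots,4b+3$ and the two remaining half-lines give $4b+6\le q$ common runs.

The two patterns have the same moments of orders $0$, $1$ and $2$. A query therefore detects the change only if one of its endpoints, or the quantile it returns, lies in block $i$. Under $f_0$, the total is always even. Under $f_i$, its conditional probability of being odd is at least
$$P(Z_1=0,\ Z_2+\dots+Z_D\text{ odd})=\tfrac14\big(1-(1-1/b)^{D-1}\big)\ge\tfrac14(1-e^{-1})>\tfrac17.$$

*Part 2.* Let $b=\lfloor(D/6000)^{1/6}\rfloor$ and $A=(2b+1)(b+1)\le6b^2$. Set $f_0(z)=(2b+1-z)/A$ on $\{0,\dots,2b\}$. Obtain $f_i$ by replacing the masses at $2i-1$ and $2i$ with their average. These parents are nonincreasing on $\mathbb N_0$, and a query to $F$ or $F^{-1}$ detects at most one of the changes.

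The mean of $f_i$ exceeds that of $f_0$ by $1/(2A)$, and all variances are at most $b^2$. Consider the test that compares $S$ with the midpoint of its two means. By Chebyshev's inequality, it errs with probability at most $576b^6/D\le0.096$ under either parent. The conditioning event has probability $1-(1-\frac1{b+1})^D>0.99$ under both, so both conditional error probabilities are below $0.1$. The total variation distance is therefore at least $0.8$. ∎
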